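# The Partition Complexity of Multiparametric Mixed-integer Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many cells an approximate explicit solution of a multiparametric mixed-integer convex program needs. Fix the number $p$ of parameters. For programs with $M$ commutations, overlap $\gamma$ and condition number $\psi$ in the sense of Malyuta and Açıkmeşe, the worst case is of order $\min\{M\psi,\ \psi+\gamma^{-2}\}^{p/2}$. The lower bound holds for every cover by convex cells carrying affine laws. The upper bound is attained, with no logarithmic loss, by a binary tree of simplices of depth $\mathcal O(\log\psi)$. The main tool is an edge-splitting algorithm that approximates an arbitrary nonsmooth convex function at the optimal rate in every fixed dimension. For convex programs with Lipschitz optimal cost, and for a class of purely discrete programs, the tree is also nearly optimal on every individual instance.

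## I. Introduction

Hybrid model predictive control (MPC) solves a mixed-integer convex program (MICP) at every sampling instant [2]. Explicit MPC moves this work off-line by storing a partition of the state space with an affine law on each cell. Whether such a controller fits in memory depends on the number of cells. In this paper we find the worst-case order of that number and give an algorithm that attains it.

Approximate explicit solutions are usually built by recursive subdivision into simplices [3] or boxes [4]. Malyuta and Açıkmeşe [1] extended the simplicial method to MICPs. They introduced an overlap $\gamma$ and a condition number $\psi$, and proposed the overlap as the quantity that drives partition complexity. Their depth estimate $\mathcal O(p^2\log\psi)$ allows $\psi^{\mathcal O(p^2)}$ cells, and a uniform mesh gives $\mathcal O(\psi^p)$. They give no lower bound, so it remained open how much of this growth is unavoidable.

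More is known about a single convex function. The exponent $p/2$ goes back to Dudley [5] and to Bronshteyn and Ivanov [6], and it can be attained by faces of all dimensions simultaneously [7]. Arya, da Fonseca and Mount [8] combined it with logarithmic query time by giving up quadtrees for a directed acyclic graph of overlapping ellipsoids. For bisection trees, Mirebeau and Cohen [9] proved asymptotic optimality for smooth, strongly convex functions of two variables. Their proof uses the good behavior of planar longest-edge bisection, a rule that can degenerate in higher dimensions [10], [11]. None of these results covers the optimal cost of an MICP, which is neither convex nor continuous.

We make two contributions. The first is the worst-case partition complexity (Theorems 5 and 8). With $M$ feasible binary assignments and $1/\psi\le\gamma\le1$, it has three regimes.

| Overlap | Order of the number of cells | Driver |
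|---|---|---|
| $\gamma\ge\psi^{-1/2}$ | $\psi^{p/2}$ | curvature, as for a convex program |
| $(M\psi)^{-1/2}\le\gamma\le\psi^{-1/2}$ | $\gamma^{-p}$ | the overlap alone |
| $\gamma\le(M\psi)^{-1/2}$ | $(M\psi)^{p/2}$ | curvature and the number of assignments |

The second is the algorithm behind the upper bound (Theorem 4). It keeps the data structure of [1] and changes only which edge is split and where. To our knowledge it is the first partition tree of optimal size and logarithmic depth for general convex functions in arbitrary dimension. Throughout, $p$ is fixed and the constants are large. The results concern growth rates, and we report no implementation.

Section II defines the problem class. Section III presents the algorithm, and Section IV proves its convergence and complexity. Section V gives matching lower bounds, and Section VI lists what remains open.

*Notation:* $\mathbb B$ is the closed Euclidean unit ball, and $E-E=\{y-z:y,z\in E\}$. Simplices are closed and $p$-dimensional. On a simplex, $\bar H$ is the affine function that agrees with $H$ at the vertices. An affine function $\ell$ *supports* $H$ at $y$ if $\ell\le H$ and $\ell(y)=H(y)$. Constants in $\mathcal O(\cdot)$ depend only on $p$ and on an exponent $\eta$ introduced below.

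## II. Problem Formulation

Following [1], consider

$$V(\theta)=\min_{x,\delta}\ f(\theta,x,\delta)\quad\text{s.t.}\quad g(\theta,x,\delta)=0,\ \ h(\theta,x,\delta)\in\mathcal K. \tag{P$_\theta$}$$

Here $\theta\in\mathbb R^p$ is the parameter, $x$ is a real vector, the binary vector $\delta$ is the *commutation*, and $\mathcal K$ is a convex cone. For each $\delta$, the function $f$ is convex and $g,h$ are affine in $(\theta,x)$.

Fixing $\delta$ gives a convex optimal cost $V_\delta$, equal to $+\infty$ outside a convex feasible set $\Theta_\delta$. Thus $V=\min_\delta V_\delta$. The parameter ranges over a simplex $\Theta$ of diameter at most 1 that contains the origin. A general polytope is triangulated first.

**Assumption 1.** (P$_\theta$) is feasible on $\Theta$. Each $V_\delta$ is lower semicontinuous on $\Theta$, and the minimum defining it is attained on $\Theta\cap\Theta_\delta$.

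Fix an absolute tolerance $\epsilon>0$.

**Definition 1.** For $1/\psi\le\gamma\le1$, the class $\mathcal C(M,\psi,\gamma)$ consists of the programs that satisfy Assumption 1, have at most $M$ commutations feasible somewhere in $\Theta$, and have the following properties.

- *Overlap.* For every $\theta\in\Theta$, some $\delta$ satisfies $V_\delta\le V+\epsilon$ on $(\theta+\gamma\mathbb B)\cap\Theta$. We call such a $\delta$ *good at* $\theta$.
- *Variability.* For every $\delta$, $|V_\delta(y)-V_\delta(z)|\le\epsilon$ whenever $y,z\in\Theta\cap\Theta_\delta$ and $\|y-z\|_2\le1/\psi$.

These are the notions of [1, Definitions 5 and 6] with zero relative tolerance. The cost $V$ may jump, but only by a limited amount. If $\|y-z\|_2\le1/\psi$ and $\delta$ is good at $z$, then $V(y)\le V_\delta(z)+\epsilon\le V(z)+2\epsilon$. Repeating this along a segment gives

$$V(y)\le V(z)+2\epsilon+2\epsilon\psi\|y-z\|_2\qquad(y,z\in\Theta).\tag{1}$$

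**Definition 2.** An *explicit solution of accuracy* $\alpha$ is a finite cover of $\Theta$ by convex subsets, called cells. Each cell carries a commutation $\delta$ and an affine map $\hat x$. For every $\theta$ in the cell, $(\hat x(\theta),\delta)$ must be feasible with cost at most $V(\theta)+\alpha$.

A *split* of a simplex chooses an edge $[v,v']$ and a point $z$ strictly inside it. One child has $z$ in place of $v$, and the other has $z$ in place of $v'$. Repeated splits form a *splitting tree*. The algorithm of [1] always takes the midpoint of a longest edge.

We will construct a splitting tree of accuracy $5\epsilon$. The lower bounds hold for accuracy $a\epsilon$ with any fixed $a\ge1$, so a factor larger than 5 would give the same order.

## III. Explicit Solution of (P$_\theta$)

### A. Flat Sets

For a convex function $H:\mathbb R^p\to\mathbb R$, write

$$\Gamma_H(y,w)=H(y+w)+H(y-w)-2H(y),\qquad S(y,t)=\{w:\Gamma_H(y,w)\le t\}.$$

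We omit the subscript when $H$ is clear. The set $S(y,t)$ is closed, convex and symmetric. It is a version for functions of a Macbeath region, and part (d) below is the classical engulfing property of those regions [12].

**Definition 3.** A convex set $E$ is *$t$-flat* if $E-E\subseteq S(y,t)$ for every $y\in E$.

Flatness depends only on the restriction of $H$ to the affine hull of $E$. It is unchanged when an affine function is added to $H$.

**Lemma 1.**

(a) $\Gamma(y,\lambda w)\le\lambda\Gamma(y,w)$ for $0\le\lambda\le1$. If $\ell$ supports $H$ at $y$, then $0\le H-\ell\le t$ on $y+S(y,t)$.

(b) If $E$ is $t$-flat, $E'\subseteq E$ is convex and $E'-E'\subseteq(E-E)/D$ with $D\ge1$, then $E'$ is $(t/D)$-flat.

(c) The set $y+\frac16S(y,t)$ is $t$-flat.

(d) If $y$ and $z$ lie in a common $t$-flat set, then $S(z,t)\subseteq3S(y,t)$.

(e) On a $t$-flat simplex, $H\le\bar H\le H+t$.

*Proof.* The function $\Gamma(y,\cdot)$ is convex and vanishes at 0. It also equals the sum of the nonnegative numbers $(H-\ell)(y\pm w)$. This proves (a), and (b) follows.

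For (c), let $z\in y+\frac16S(y,t)$ and $w\in\frac13S(y,t)$. Then $z\pm w\in y+\frac12S(y,t)$, where $H-\ell\le t/2$. Hence $\Gamma(z,w)\le t$.

For (d), the point $y\pm w/2$ is the midpoint of $2y-z$ and $z\pm w$. Therefore

$$\Gamma(y,w/2)\le\Gamma(y,z-y)+\tfrac12\Gamma(z,w).$$

If $w\in S(z,t)$, the right side is at most $3t/2$, and so $\Gamma(y,w/3)\le t$.

For (e), let $\ell$ support $H$ at a point $y$ of the simplex. Then $H\le\ell+t$ at the vertices, which gives $\bar H(y)\le H(y)+t$. ∎

### B. Reduction to One Convex Function

We now encode both feasibility and suboptimality in a single convex function.

**Definition 4.** A convex $H:\mathbb R^p\to\mathbb R$ is a *guide* if every $(\epsilon/4)$-flat simplex $R\subseteq\Theta$ admits a commutation $\delta$ that is feasible on $R$ and satisfies $\bar V_\delta\le V+5\epsilon$ there.

The first guide uses the standard representation of a minimum as a difference of convex functions [13].

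**Lemma 2.** Let $F,G_1,\dots,G_n$ be convex on $\mathbb R^p$, with every $F-G_i$ convex, and put $W=\min_iG_i$. Then $H=2F-W$ is convex. If a simplex $R$ is $s$-flat for $H$ and $G_i(c)=W(c)$ at some $c\in R$, then $\bar G_i\le W+2s$ on $R$.

*Proof.* The function $Z=F-W=\max_i(F-G_i)$ is convex. Thus $H=G_i+(F-G_i)+Z$ is a sum of three convex functions, and $R$ is $s$-flat for each of them. Lemma 1(e) gives $\bar G_i\le G_i+s$.

The function $G_i-W=Z-(F-G_i)$ is nonnegative and vanishes at $c$. Its value at $\theta\in R$ is therefore at most its second difference at $c$ with step $\theta-c$. That second difference is at most $\Gamma_Z(c,\theta-c)\le s$. ∎

**Theorem 1.** Every program in $\mathcal C(M,\psi,\gamma)$ has a guide for which $\Theta$ is $\mathcal O(M\psi\epsilon)$-flat.

*Proof.* Let $\lambda_0,\dots,\lambda_p$ be the barycentric coordinates of $\Theta$. Put

$$\|y-z\|=\max_i|\lambda_i(y)-\lambda_i(z)|,\qquad r=\frac1{(p+1)\psi}.$$

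Since $\Theta\subseteq\mathbb B$, we have $\psi\|y-z\|_2\le\|y-z\|/r$. For $z\in\Theta$, define

$$N(z)=\{\theta:\lambda_i(\theta)\ge\max\{\lambda_i(z)-r,0\}\text{ for all }i\}.$$

This is a subset of $\Theta$ that contains every $\theta\in\Theta$ with $\|\theta-z\|\le r$. It is a copy of $\Theta$ scaled by at most $(p+1)r$, so its diameter is at most $1/\psi\le\gamma$.

For $I\subseteq\{0,\dots,p\}$, let $Z_{\delta,I}$ consist of the points $z\in\Theta$ such that

$$\lambda_i(z)\le r\ \ (i\in I),\qquad\lambda_i(z)\ge r\ \ (i\notin I),\qquad N(z)\subseteq\Theta_\delta.$$

Under the first two conditions the vertices of $N(z)$ are affine in $z$, so $Z_{\delta,I}$ is convex. Whenever it is nonempty, set

$$G_{\delta,I}(\theta)=\inf_{z\in Z_{\delta,I}}\Big(V_\delta(z)+\frac{6\epsilon}r\|\theta-z\|\Big).\tag{2}$$

Variability makes $V_\delta$ bounded on $\Theta\cap\Theta_\delta$. Hence (2) defines at most $2^{p+1}M$ finite convex functions on $\mathbb R^p$, each $(6\epsilon/r)$-Lipschitz for $\|\cdot\|$. Let $F$ be their sum, let $W$ be their minimum, and put $H=2F-W$. The Lipschitz bound shows that $\Theta$ is $\mathcal O(M\psi\epsilon)$-flat for $H$.

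Taking $z=\theta$ and a commutation good at $\theta$ gives $W\le V+\epsilon$ on $\Theta$. We claim also that, for $\theta\in\Theta$,

$$G_{\delta,I}(\theta)<V(\theta)+2\epsilon\quad\Longrightarrow\quad V_\delta(\theta)\le G_{\delta,I}(\theta)+\epsilon.\tag{3}$$

Take any $z\in Z_{\delta,I}$ at which the objective in (2) is below $V(\theta)+2\epsilon$, and put $d=\|\theta-z\|$. By (1),

$$V_\delta(z)\ge V(z)\ge V(\theta)-2\epsilon-2\epsilon d/r.$$

Hence $4\epsilon d/r<4\epsilon$, so $\theta\in N(z)\subseteq\Theta_\delta$. Variability gives $V_\delta(\theta)\le V_\delta(z)+\epsilon$, and taking the infimum over such $z$ proves (3).

On an $(\epsilon/4)$-flat simplex $R\subseteq\Theta$, Lemma 2 provides $(\delta,I)$ with

$$G_{\delta,I}\le\bar G_{\delta,I}\le W+\epsilon/2\le V+3\epsilon/2.$$

By (3), $\delta$ is feasible on $R$ and $\bar V_\delta\le\bar G_{\delta,I}+\epsilon\le V+5\epsilon/2$. ∎

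The second guide does not depend on $M$. The idea is that overlap makes $V$ almost convex at scale $\gamma$, and adding a quadratic makes it almost convex at all scales.

**Theorem 2.** Every program in $\mathcal C(M,\psi,\gamma)$ has a guide for which $\Theta$ is $\mathcal O((\psi+\gamma^{-2})\epsilon)$-flat.

*Proof.* Let $q(\theta)=8\epsilon\gamma^{-2}\|\theta\|_2^2$ and $\Phi=V+q$ on $\Theta$. The convex envelope $\check\Phi(\theta)$ is the infimum of $\sum\mu_i\Phi(\theta_i)$ over finite convex combinations $\theta=\sum\mu_i\theta_i$ of points of $\Theta$. The infimum is attained, by Carathéodory's theorem, compactness and lower semicontinuity. Fix an optimal combination with positive weights.

Suppose that two of its points $y,z$ are more than $\gamma$ apart. Divide $[y,z]$ by points $y=y_0,\dots,y_n=z$ into $n\ge2$ equal steps of length in $(\gamma/2,\gamma]$. Convexity of $V_\delta$ for a commutation good at $y_l$ gives

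$$V(y_{l-1})+V(y_{l+1})-2V(y_l)\ge-2\epsilon.$$

The corresponding second difference of $q$ exceeds $4\epsilon$. The sequence $\Phi(y_l)$ is thus strictly convex, and

$$\Phi(y_1)<(1-1/n)\Phi(y)+\Phi(z)/n.$$

Moving a little weight from $y$ and $z$ to $y_1$, in these proportions, improves the combination. This is a contradiction.

All the $\theta_i$ therefore lie within $\gamma$ of $\theta_1$. With $\delta$ good at $\theta_1$,

$$V(\theta)\le V_\delta(\theta)\le\sum\mu_iV_\delta(\theta_i)\le\sum\mu_iV(\theta_i)+\epsilon.$$

Since $q$ is convex, $\Phi-\epsilon\le\check\Phi\le\Phi$.

Put $L=2\epsilon\psi+16\epsilon\gamma^{-2}$ and

$$U(\theta)=\inf_{z\in\Theta}\big(\check\Phi(z)+L\|\theta-z\|_2\big).$$

This function is convex and $L$-Lipschitz on $\mathbb R^p$. By (1), $\Phi(z)\ge\Phi(\theta)-2\epsilon-L\|\theta-z\|_2$ for $\theta,z\in\Theta$. Hence $\Phi-3\epsilon\le U\le\Phi$ on $\Theta$.

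Take $H=U+q$, for which $\Theta$ is $3L$-flat. An $(\epsilon/4)$-flat simplex $R\subseteq\Theta$ is $(\epsilon/4)$-flat for both $U$ and $q$. Flatness for $q$ forces its diameter to be at most $\gamma/8$. A commutation good at a point of $R$ therefore satisfies $V_\delta\le V+\epsilon\le U-q+4\epsilon$ at the vertices. On $R$ we obtain

$$\bar V_\delta\le\bar U-\bar q+4\epsilon\le U-q+4\epsilon+\epsilon/4\le V+5\epsilon.\qquad∎$$

### C. Partition Computation

It remains to split a simplex into few flat ones. A hyperplane cut can be simulated by splits, but it multiplies the number of simplices by a constant. Repeating such cuts naively would change the exponent. The next lemma uses very unbalanced cuts to make this loss an arbitrarily small power.

**Lemma 3.** Let $R$ be a simplex, and let $\pi:\mathbb R^p\to\mathbb R^p$ be an affine map whose image $\mathcal A$ has dimension $j\ge1$. For $D\ge1$ and $\xi>0$ there is a splitting tree Shrink$(R,\pi,D,\xi)$, of depth bounded in terms of $p,D,\xi$, with two properties.

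(a) Every leaf $Q$ satisfies $\pi Q-\pi Q\subseteq(\pi R-\pi R)/D$.

(b) Almost every point of $\mathcal A$ lies in $\pi Q$ for at most $CD^\xi$ leaves $Q$, where $C$ depends only on $p$ and $\xi$.

*Proof.* First let $\phi$ be a nonconstant affine function whose range on $R$ has length at most $n$, where $n\ge1$, and let $\zeta>0$. We build a tree in which $\phi$ varies by at most 1 on each leaf, and all but finitely many level sets of $\phi$ meet at most $C(p,\zeta)n^\zeta$ leaves.

To *cut* a simplex at a level, repeatedly choose an edge whose ends lie strictly on opposite sides of the level and split it there. Each split moves one vertex of each child onto the level. The cut therefore ends with at most $2^p$ simplices, each lying on one side. At most one of them retains all the original vertices below the level, because in every split one child loses such a vertex.

Call a simplex a *layer* if $\phi$ takes exactly two values on its vertices. Its *height* is their difference. Its *type* $a\in\{1,\dots,p\}$ is the number of vertices at the lower value. Cutting $R$ successively at all its vertex values produces at most $2^{p^2}$ layers.

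Set $b_p=1$. For $a=p,\dots,1$ in turn, choose $\tau_a\in(0,\frac12]$ and then $b_{a-1}\in(0,b_a]$ so small that

$$2^p\tau_a^\zeta\le b_a,\qquad(b_a+2^pb_{a-1})(1-\tau_a)^\zeta\le b_a.\tag{4}$$

Whenever a layer of type $a$ has height $l>1$, cut it at distance $\tau_al$ below its top and continue with the resulting layers. With $\tau=\min_a\tau_a$, each cut multiplies heights by at most $1-\tau$. Hence the depth is bounded in terms of $p,\zeta,n$.

Let $A=1/(b_1\tau^\zeta)$. We show, by induction from the leaves, that a generic level meets at most $Ab_al^\zeta$ leaves descended from a layer of type $a$ and height $l\ge\tau$. If $l\le1$, the layer is a leaf and this bound is at least 1. Otherwise its cut produces layers of height at least $\tau$, and there are two cases.

- The level is above the cut. It meets at most $2^pA(\tau_al)^\zeta$ leaves.
- The level is below the cut. At most one lower layer has type $a$ and the others have smaller type. It meets at most $A(b_a+2^pb_{a-1})((1-\tau_a)l)^\zeta$ leaves.

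By (4), both quantities are at most $Ab_al^\zeta$. Initial layers of height below $\tau$ are already leaves. This proves the assertion about $\phi$.

By John's theorem [16], a symmetric convex body in $\mathbb R^j$ lies between $\mathbb B$ and $\sqrt j\,\mathbb B$ in suitable linear coordinates. We may thus choose coordinates $y_1,\dots,y_j$ on $\mathcal A$ with

$$[-1,1]^j\subseteq\pi R-\pi R\subseteq[-j,j]^j.$$

Apply the construction to $\phi=Dy_1\circ\pi$ with $n=jD$ and $\zeta=\xi/j$. Then apply it on every leaf to $Dy_2\circ\pi$, and so on. Each coordinate varies by at most $1/D$ on a final leaf, which gives (a). The $j$ counting bounds multiply to give (b). ∎

Algorithm 1 makes the images of the leaves under $\pi$ flat for a given convex function $H$. It is first called with $\pi$ equal to the identity. If $H$ is nearly affine in some direction far beyond the current simplex, the algorithm projects that direction out and recurses. Otherwise it shrinks the simplex in all directions.

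Fix $0<\eta\le1$ and put $\eta_j=4^{j-p}\eta$. The constants $D_1,\dots,D_p\ge2$ will be chosen in Theorem 4. Given $D$ and a symmetric convex body $B$ in a $j$-dimensional linear space, we use two auxiliary objects.

- The set $\mathcal W(B)$ is a maximal 1-separated subset of the sphere of radius $32D$ in the norm with unit ball $B$. It has at most $(64D+1)^j$ elements.
- Given a point $c$ and $w\in\mathcal W(B)$, put $u=w/(32D)$. Choose a linear functional $\phi$ with $\phi(u)=1$ and $|\phi|\le1$ on $B$. Define the projection

$$\rho(y)=y-\phi(y-c)u.\tag{5}$$

> **Algorithm 1:** Refine$(R,\pi,t,s)$, where $\pi R$ is $t$-flat and $0<s\le t$.
>
> 1. Set $j=\dim\pi R$. If $j=0$, return.
> 2. Set $D=D_j$. Let $K\ge0$ be least with $sD^K\ge t$, and set $t_k=sD^{K-k}$.
> 3. For each *round* $k=0,\dots,K-1$, perform lines 4–7.
> 4. Apply Shrink$(R',\pi,4,\eta_j/4)$ to every current leaf $R'$ of the tree on $R$. Call the new leaves *pieces*.
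> 5. For each piece $Q$, pick $c\in\pi Q$, set $B=\pi Q-\pi Q$, and perform line 6 or 7.
> 6. If $\Gamma(c,w)\le t_k$ for some $w\in\mathcal W(B)$, call $Q$ *reducible* and run Refine$(Q,\rho\circ\pi,2t_k,t_{k+1}/2)$.
> 7. Otherwise call $Q$ *tight* and run Shrink$(Q,\pi,D,\eta_j/4)$.

### D. Explicit Implementation

Run Algorithm 1 on $\Theta$ with a guide and $s=\epsilon/4$. At each leaf, store the commutation from Definition 4 and its optimal decision vectors at the vertices. Their affine interpolant is feasible because the constraints are convex. Its cost is at most $\bar V_\delta$ because $f$ is convex [3], [1, Theorem 2]. On-line, the leaf containing $\theta$ is found with one hyperplane test per level.

Off-line, we regard optimization subproblems as solved exactly. One evaluation of the first guide takes $\mathcal O(M)$ convex programs (2). For the second guide, duality gives

$$U(\theta)=\max_{\|a\|_2\le L}\Big(a\cdot\theta+\min_{z\in\Theta}\big(V(z)+q(z)-a\cdot z\big)\Big).$$

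This is a concave maximization in $p$ variables whose objective is evaluated by one MICP. In this case any commutation with $V_\delta\le V+\epsilon$ at the vertices serves for a leaf, and $\mathcal O(1)$ MICPs suffice to find one.

## IV. Properties

### A. Convergence

The projection (5) changes flatness by only a small amount.

**Lemma 4.** Let $Q$ be a reducible piece of round $k$, cut from a leaf with $t_k$-flat image, and let $E\subseteq\pi Q$ be convex. If one of $E$ and $\rho(E)$ is $\sigma$-flat, then the other is $(\sigma+t_{k+1}/2)$-flat.

*Proof.* Line 4 gives $4B\subseteq S(c,t_k)$, and line 6 gives $w\in S(c,t_k)$. Subtract from $H$ an affine function supporting it at $c$. By Lemma 1(a),

$$0\le H(y+\lambda u)\le t_k\qquad\text{for }y\in c+2B,\ \ |\lambda|\le16D.$$

Convexity in $\lambda$ implies $|H(y+\lambda u)-H(y)|\le|\lambda|t_k/(16D)$ in this range. Since $|\phi(y-c)|\le2$, we get

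$$|H(\rho(y))-H(y)|\le t_{k+1}/8\qquad\text{on }c+2B.$$

For $y\in E$ and $v\in E-E$, the points $y$ and $y\pm v$ lie in $c+2B$. As $\rho$ is affine, corresponding second differences for $E$ and $\rho(E)$ differ by at most $t_{k+1}/2$. ∎

**Theorem 3.** Algorithm 1 terminates, and every leaf has an $s$-flat image. The tree has depth $\mathcal O(1+\log(t/s))$, and $H$ is evaluated $\mathcal O(1)$ times per node.

*Proof.* We use induction on $j$, the case $j=0$ being trivial. We show that all leaves have $t_k$-flat images at the start of round $k$. This holds for $k=0$ since $t_0\ge t$.

A tight piece produces $t_{k+1}$-flat images by Lemmas 3(a) and 1(b). For a reducible piece, Lemma 4 shows that $\rho(\pi Q)$ is $2t_k$-flat. Its dimension is $j-1$, so the recursive call is valid and produces $(t_{k+1}/2)$-flat images under $\rho\circ\pi$. By Lemma 4 again, the images under $\pi$ are $t_{k+1}$-flat.

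Each recursive call has the fixed tolerance ratio $4D$, so each round adds bounded depth. Finally, every piece is a newly created node and is tested with $\mathcal O(1)$ evaluations. ∎

### B. Complexity

The first lemma is a form of the known bound on the number of Macbeath regions [14]. We give a proof that adapts Dudley's argument [5]. Besides John's theorem it uses two standard facts.

First, a compact convex set $E$ of dimension at most $j$ with centroid $c$ satisfies [16]

$$E-E\subseteq(j+1)(E-c).\tag{6}$$

Second, for $s>0$ the set $\partial_sH(y)=\{a:H(z)\ge H(y)+a\cdot(z-y)-s\ \text{for all }z\}$ is nonempty, compact and convex, and [15, §23]

$$\max_{a\in\partial_sH(y)}a\cdot u=\inf_{\lambda>0}\frac{H(y+\lambda u)-H(y)+s}\lambda.\tag{7}$$

**Lemma 5.** For $0<s\le t$, a compact $t$-flat set $E$ of dimension $j$ is a union of $\mathcal O((t/s)^{j/2})$ compact $s$-flat sets.

*Proof.* Assume $j\ge1$ and work in the affine hull of $E$. Scale $H$ so that $t=1$. Choose coordinates with $0\in E$ and $\mathbb B\subseteq E-E\subseteq\sqrt j\,\mathbb B$, and subtract an affine function supporting $H$ at 0. Then $H\ge0$ everywhere and $H\le1$ on $E$. For $y\in E$ and $w\in\mathbb B$, flatness gives $H(y+w)\le3$. Hence $\partial_sH(y)\subseteq4\mathbb B$.

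Let $a(y)$ be the centroid of $\partial_sH(y)$. Divide $E$ into $\mathcal O(s^{-j/2})$ classes, on each of which the values of $y+a(y)$ form a set of diameter at most $2\sqrt s$. It suffices to cover each class $G$ by $\mathcal O(1)$ compact $s$-flat sets and intersect them with $E$.

Let $y,z\in G$ and $v=z-y$. Then

$$(a(z)-a(y))\cdot v\le\tfrac14\|v+a(z)-a(y)\|_2^2\le s.$$

Therefore every $a\in\partial_sH(y)$ satisfies

$$a\cdot v\le H(z)-H(y)+s\le a(z)\cdot v+2s\le a(y)\cdot v+3s.$$

By (6), $a\cdot v$ varies by at most $3(j+1)s$ over $\partial_sH(y)$.

Let $u=\pm v/(4(j+1))$, and let $a_0$ be a subgradient of $H$ at $y$. Then $(a-a_0)\cdot u\le3s/4$ on $\partial_sH(y)$. By (7), some $\lambda>0$ satisfies

$$\big(H(y+\lambda u)-H(y)-\lambda a_0\cdot u\big)+s<\lambda s.$$

The bracket is nonnegative, so $\lambda>1$. Convexity then gives $H(y+u)-H(y)-a_0\cdot u<s$. Adding the two signs yields $\Gamma(y,u)\le2s$, and thus $v\in8(j+1)S(y,s)$.

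The closed convex hull $Z$ of $G-G$ consequently lies in $16(j+1)S(y,s)$ for every $y\in G$. The class $G$ has diameter at most 1 in the norm with unit ball $Z$. It is therefore covered by $\mathcal O(1)$ sets $y+Z/(96(j+1))$ with $y\in G$. These sets are $s$-flat by Lemma 1(c). ∎

The next lemma says that tight pieces are comparable in volume to the largest flat sets around them.

**Lemma 6.** Suppose that almost every point of $\mathcal A=\pi(\mathbb R^p)$ lies in the images of at most $\mu$ pieces of round $k$. Then a $t_k$-flat set $E\subseteq\mathcal A$ meets the images of at most $C(p)D^j\mu$ tight pieces of that round.

*Proof.* Restrict $H$ to $\mathcal A$. We first show that a tight piece satisfies $S(c,t_k)\subseteq64DB$. Otherwise $S(c,t_k)$ contains a vector $v$ of $B$-norm exactly $64D$. Choose $w\in\mathcal W(B)$ with $w-v/2\in B$. Then $w$ is the midpoint of $v$ and $2w-v\in2B\subseteq S(c,t_k)$. Thus $w\in S(c,t_k)$, and the piece would be reducible.

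Fix $y\in E$ and put $S=S(y,t_k)$. If $Q$ is tight and $z\in E\cap\pi Q$, then Lemma 1(d) gives

$$S\subseteq9S(c,t_k)\subseteq576DB,\qquad\pi Q\subseteq z+S(z,t_k)\subseteq y+4S.$$

In particular $S$ has finite volume, which is positive because $H$ is continuous. By (6), the volume of $\pi Q$ is at least $(576D(j+1))^{-j}\operatorname{vol}S$. The volumes of all such images sum to at most $\mu4^j\operatorname{vol}S$. ∎

**Theorem 4.** The constants $D_j$ can be chosen, depending only on $p$ and $\eta$, so that Algorithm 1 has the following properties for every convex $H$.

(a) Every compact $s$-flat set meets the images of $\mathcal O((t/s)^{\eta_j})$ leaves, where $j=\dim\pi R$.

(b) If $\pi$ is the identity, the tree has $\mathcal O((t/s)^{p/2})$ leaves.

*Proof.* We prove (a) by induction on $j$, choosing $D=D_j$ along the way. The case $j=0$ is trivial. Call the leaves that a piece has at the end of its round its *offspring*. The constants $C_0,C_1,C_2$ below may depend on $p,\eta,D_1,\dots,D_{j-1}$, but not on $D$.

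Line 4 creates at most $C_0$ pieces from each leaf. Let $Q$ be a reducible piece of round $k$, and let $E$ be compact and $t_{k+1}$-flat. By Lemma 4, $\rho(E\cap\pi Q)$ is $(3t_{k+1}/2)$-flat. By Lemma 5, it is a union of a bounded number of compact $(t_{k+1}/2)$-flat sets. The recursive call has ratio $4D$, so the induction hypothesis gives

$$E\text{ meets the images of at most }C_1D^{\eta_j/4}\text{ offspring of }Q.\tag{8}$$

This applies in particular when $E$ is a point. After enlarging $C_1$, Lemma 3(b) gives the same bound at almost every point when $Q$ is tight.

Choose $D$ so large that $C_0C_1\le D^{\eta_j/4}$. Each round then multiplies the number of images containing a generic point by at most $D^{\eta_j/2}$. Thus Lemma 6 applies in round $k$ with $\mu=C_0D^{k\eta_j/2}$.

Now let $E$ be compact and $s$-flat. We may assume $E\subseteq\mathcal A$. Group the final leaves whose images meet $E$ by the last round $k$ of this call in which their branch passes through a tight piece.

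- By Lemma 6, $\mathcal O(D^{k\eta_j/2})$ tight pieces of round $k$ have images meeting $E$.
- Each of them has $\mathcal O(1)$ offspring.
- In every later round the branch passes through a reducible piece. By (8), such a round multiplies the count by at most $D^{\eta_j/2}$.

Each group therefore has $\mathcal O(D^{K\eta_j/2})$ leaves. The same bound holds for branches with no tight piece. Since $D^K\le Dt/s$, the total is

$$\mathcal O\big((K+1)D^{K\eta_j/2}\big)=\mathcal O\big((t/s)^{\eta_j}\big).$$

This proves (a).

For (b), the pieces of one round have disjoint interiors, so Lemma 6 applies with $\mu=1$. Lemma 5 covers $R$ by $\mathcal O(D^{kp/2})$ sets that are $t_k$-flat. Hence round $k$ has $\mathcal O(D^{kp/2})$ tight pieces in all.

If $Q$ is reducible, then $\rho(Q)$ is $2t_k$-flat and has dimension $p-1$. Cover it by $(t_{k+1}/2)$-flat sets using Lemma 5, and apply (a) in dimension $p-1$ to each of them. The number of offspring of $Q$ is then at most

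$$C_2D^{(p-1)/2+\eta/4}\le C_2D^{p/2-1/4}.$$

When choosing $D=D_p$, require also that $2C_0C_2\le D^{1/4}$. A round through reducible pieces then multiplies the number of leaves by at most $\frac12D^{p/2}$. Grouping again by the last tight round, the number of leaves is at most

$$\big(\tfrac12D^{p/2}\big)^K+\sum_{k=0}^{K-1}\mathcal O\big(D^{kp/2}\big)\big(\tfrac12D^{p/2}\big)^{K-k-1}=\mathcal O\big(D^{Kp/2}\big)=\mathcal O\big((t/s)^{p/2}\big).\qquad∎$$

**Theorem 5.** Let $\kappa=\min\{M\psi,\ \psi+\gamma^{-2}\}$. Every program in $\mathcal C(M,\psi,\gamma)$ has an explicit solution of accuracy $5\epsilon$ on a splitting tree with $\mathcal O(\kappa^{p/2})$ leaves and depth $\mathcal O(1+\log\psi)$. Algorithm 1 builds the tree with $\mathcal O(\kappa^{p/2})$ evaluations of a guide.

*Proof.* Theorem 1 or Theorem 2 gives a guide for which $\Theta$ is $\mathcal O(\kappa\epsilon)$-flat. Apply Theorems 3 and 4(b) with $s=\epsilon/4$ and $\eta=1$, and use the laws of Section III-D. The depth bound follows from $\kappa\le2\psi^2$. ∎

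### C. Structured Programs

Suppose that the parameter enters only through a smooth cost. Examples are MPC problems with linear dynamics, mixed-integer input constraints and quadratically penalized state constraints. The number of commutations then drops out. The exponent below agrees with the one known for max-plus approximation [17].

**Theorem 6.** Suppose that Assumption 1 holds, the constraints do not involve $\theta$, $f\ge0$, and $\frac\beta2\|\theta\|_2^2-f(\theta,x,\delta)$ is convex in $\theta$ for all $x,\delta$. Then Algorithm 1 yields an explicit solution of accuracy $\epsilon$ with

$$\mathcal O\Big(\big(1+(\beta+\max\nolimits_\Theta V)/\epsilon\big)^{p/2}\Big)$$

leaves. It solves (P$_\theta$) only $\mathcal O(1)$ times per node.

*Proof.* Let $F=\frac\beta2\|\theta\|_2^2$. For each feasible $\delta$, $V_\delta$ is finite and convex on $\mathbb R^p$, and $F-V_\delta$ is a supremum of convex functions. Lemma 2 therefore applies with $H=2F-V$. Since $V\ge0$, we have $\Gamma_H(y,w)\le2\beta+2V(y)$ for $\|w\|_2\le1$. Apply Theorems 3 and 4(b) with $s=\epsilon/2$. ∎

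Theorem 4(a) also lets us compare the tree with the best cover for the instance at hand.

**Theorem 7.** Consider either of the following settings.

(a) There is one commutation and $V$ is $L$-Lipschitz on $\Theta$. Call a simplex in $\Theta$ *certified* if $\bar V\le V+\epsilon$ on it.

(b) $V_\delta=q+\ell_\delta$ on $\Theta$, with a common function $q$ and $L$-Lipschitz affine functions $\ell_\delta$. Call a simplex in $\Theta$ *certified* if some $\delta$ satisfies $V_\delta\le V+\epsilon$ on it.

Let $N^*$ be the least number of certified simplices, possibly overlapping, that cover $\Theta$. For every $\eta\in(0,1]$, Algorithm 1 yields a tree with $\mathcal O((2+L/\epsilon)^\eta N^*)$ leaves, all certified, and depth $\mathcal O(\log(2+L/\epsilon))$.

Setting (b) includes linear-quadratic MPC with a finite input set and no state constraints.

*Proof.* In (a), let $H(\theta)=\inf_{z\in\Theta}(V(z)+L\|\theta-z\|_2)$, which extends $V$. In (b), let $H=\max_\delta(-\ell_\delta)$. In both cases $H$ is convex and $L$-Lipschitz. Run Algorithm 1 with $t=2L+\epsilon$, $s=\epsilon$ and exponent $\eta/2$. The leaves are certified by Lemma 1(e) in (a), and by Lemma 1(a) in (b).

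Let $T$ be any certified simplex. There is an $L$-Lipschitz affine $\ell\le H$ with $H-\ell\le(p+1)\epsilon$ on $T$. In (b), take $\ell=-\ell_\delta$. In (a), let $\ell$ support $H$ at the centroid of $T$. The mean of $H-\ell$ over the vertices is then the interpolation error at the centroid, which is at most $\epsilon$.

Put $r=\epsilon/(L+\epsilon)$. Divide the range of each barycentric coordinate of $T$ at $r,2r,4r,\dots$. This divides $T$ into $\mathcal O(\log^{p+1}(2+L/\epsilon))$ compact convex sets $E$.

For $y\in E$ and $w\in E-E$, every barycentric coordinate of $y\pm w$ is at least $-r$. These points therefore lie within distance $(p+1)r$ of $T$, where $H-\ell\le3(p+1)\epsilon$. So $E$ is $6(p+1)\epsilon$-flat. By Lemma 5 and Theorem 4(a), it meets $\mathcal O((2+L/\epsilon)^{\eta/2})$ leaves. Summing over the sets $E$ and over an optimal cover proves the claim. ∎

## V. Worst-case Examples

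Fix $a\ge1$. Translate $\Theta$ so that it contains a cube $[0,\sigma]^p$; it still lies in $\mathbb B$. Constants in $\Omega(\cdot)$ depend on $\Theta$ and $a$.

Every example has the form "minimize the scalar $x$ subject to $x\ge V_\delta(\theta)$". On $\Theta$, each $V_\delta$ is a maximum of finitely many convex quadratic or affine functions. The examples are thus mixed-integer second-order cone programs.

### A. Optimality of the Bound

**Theorem 8.** For all $M\ge1$ and $1/\psi\le\gamma\le1$, some program in $\mathcal C(M,\psi,\gamma)$ requires $\Omega(\kappa^{p/2})$ cells in every explicit solution of accuracy $a\epsilon$.

*Proof.* Since $\kappa\le\psi+\min\{M\psi,\gamma^{-2}\}$, it suffices to give one example for each summand.

*Curvature.* Take one commutation and $V=\frac12\epsilon\psi\|\theta\|_2^2$. This program belongs to the class. On a cell, the affine law satisfies $V\le\hat x\le V+a\epsilon$. If the cell contains $y$ and $z$, then $\hat x-V\ge\epsilon\psi\|y-z\|_2^2/8$ at their midpoint. Every cell thus has diameter at most $\sqrt{8a/\psi}$, and $\Omega(\psi^{p/2})$ cells are needed. This also settles the case $M<2p$.

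*Switching.* Suppose $M\ge2p$, and put

$$n=\lfloor M/p\rfloor,\qquad\omega=10a\max\{\gamma,(n\psi)^{-1/2}\},\qquad A=\frac{5a\epsilon}{n\omega^2}.$$

For $b=0,\dots,n-1$, let $d_b(s)$ be the distance from $s$ to the grid $b\omega+n\omega\mathbb Z$. Set $\varphi_b=Ad_b(n\omega-d_b)$. The function $As^2+\varphi_b(s)$ is the piecewise affine interpolant of $As^2$ on that grid, so it is convex. Hence the $pn\le M$ costs

$$V_{i,b}(\theta)=A\|\theta\|_2^2+\varphi_b(\theta_i),\qquad i=1,\dots,p,$$

are convex. Since $d_b\le n\omega/2$, the function $\varphi_b$ is $(5a\epsilon/\omega)$-Lipschitz and satisfies

$$\varphi_b\ge\frac{5a\epsilon}{2\omega}\,d_b.\tag{9}$$

The program belongs to the class. Indeed, $V_{i,b}-V$ is $(10a\epsilon/\omega)$-Lipschitz. A commutation optimal at $\theta$ therefore stays within $\epsilon$ of $V$ up to distance $\omega/(10a)\ge\gamma$. Moreover, the Lipschitz constant of $V_{i,b}$ on $\Theta$ is at most $2A+5a\epsilon/\omega\le\epsilon\psi$.

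Consider a cell with commutation $(i,b)$. On any *grid hyperplane*, where some coordinate lies in $\omega\mathbb Z$, we have $V=A\|\theta\|_2^2$. By (9), every point of the cell on a grid hyperplane satisfies

$$d_b(\theta_i)\le2\omega/5.\tag{10}$$

Call a point a *center* if all its coordinates lie in $\omega(\mathbb Z+\frac12)$. Two distinct centers in the cell cannot share their $i$-th coordinate. The segment between them would cross a grid hyperplane with $d_b(\theta_i)\ge\omega/2$, contrary to (10).

If the cell contained three centers, it would therefore meet two consecutive hyperplanes $\theta_i=l\omega$ and $\theta_i=(l+1)\omega$. As $n\ge2$, one of them has $d_b(\theta_i)\ge\omega$, again contrary to (10).

Each cell thus contains at most two centers. The number of cells is at least

$$\max\{1,\tfrac12\lfloor\sigma/\omega\rfloor^p\}=\Omega\big(\min\{M\psi,\gamma^{-2}\}^{p/2}\big).\qquad∎$$

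The switching example does not use that the laws are affine. Its bound persists if only the commutation is stored and the remaining convex program is solved on-line.

### B. Comparison with Longest-edge Bisection

For $p\ge3$, the splitting rule of [1] cannot attain Theorem 5, even without binary variables.

**Theorem 9.** Fix a rule that splits at edge midpoints and chooses the edge from the simplex alone. For all large $\psi$, some program in $\mathcal C(1,\psi,1)$ forces this rule to produce $\Omega(\psi^{p-1})$ leaves at accuracy $a\epsilon$.

*Proof.* The full tree of the rule has $2^l$ simplices of equal volume at depth $l$, and each has an edge of length $\Omega(2^{-l/p})$. Choose $l$ with $2^l=\Omega(\psi^p)$ such that each has an edge of length at least $8a/\psi$.

Let $V=\epsilon\psi|u\cdot\theta-b|$, where $u$ is a uniform random unit vector and $b$ is independent and uniform in $[-1,1]$. With probability $\Omega(1)$, the projection of a given such edge onto $u$ has length at least $4a/\psi$. Hence, with probability $\Omega(1/\psi)$, its ends lie on opposite sides of the hyperplane $u\cdot\theta=b$, both at distance greater than $a/\psi$.

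In that event, every affine majorant of $V$ on the edge exceeds $a\epsilon$ at a point where $V=0$. Neither the simplex nor any of its ancestors can then be a leaf. The expected number of such simplices is $\Omega(\psi^{p-1})$, and each contains a different leaf. Some pair $(u,b)$ attains at least this expectation. ∎

For $p=4$, the dimension of the in-plane satellite problem in [1], this is $\Omega(\psi^3)$ leaves against $\mathcal O(\psi^2)$ for Algorithm 1.

## VI. Conclusion and Future Work

For a fixed number of parameters, the worst-case partition complexity of a multiparametric MICP is of order $\min\{M\psi,\psi+\gamma^{-2}\}^{p/2}$. The overlap is the sole driver between the thresholds $(M\psi)^{-1/2}$ and $\psi^{-1/2}$. A binary tree of simplices with logarithmic depth attains the bound, so arbitrary or overlapping convex cells cannot improve the worst-case order.

Several questions remain open. Our constants are too large for direct use, and it would be valuable to find a practical splitting rule with the same rate. We do not know whether midpoint splits suffice when the edge is chosen adaptively. We have also not treated relative tolerances, or shown that the factor 5 in the accuracy can be brought arbitrarily close to 1. Finally, Theorem 7 covers two classes of programs, and an instance-wise characterization for general MICPs is still missing.
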